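# How many states does denoising need? The Ehrenfest process and the threshold $\log d\,(\log\log d)^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-reversed Ehrenfest process has two unknown rates per coordinate, yet it can be trained with the Gaussian denoising loss, which learns only one function per coordinate. We ask when a small excess loss guarantees that accurate sampling is possible. Let $d$ be the dimension and $n$ the noise variance at the stopping time, measured in lattice steps. We show that the answer changes at $n\asymp\log d\,(\log\log d)^2$. Above this threshold, a jump process with long jumps inherits the total variation guarantee of continuous score-based models, for every data distribution. Below it, two almost singular distributions can share an almost optimal denoiser, so no sampler has such a guarantee. In comparison, the usual birth-death sampler needs order $\sqrt d$ states per coordinate, even with a perfect denoiser.

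## 1 Introduction

Score-based generative modeling rests on a stability property. If a network has excess denoising loss $\mathcal E$, then the reversed Ornstein-Uhlenbeck process driven by it has total variation error $O(\sqrt{\mathcal E})$, apart from initialization and discretization. The constant depends neither on the data nor on the dimension (Chen et al., 2023).

Winkler, Richter and Opper (2024) carry this training objective over to the Ehrenfest process on $\{0,\dots,S\}^d$. They fit a single vector field and obtain both the birth and the death rates from it by an expansion for $S\to\infty$. In applications, however, $S$ is finite and $d$ is large. This raises a question about the objective itself: *how large must $S$ be for the Gaussian loss to control the sampling error, if we may use the trained network in any way we like?*

Our contributions are the following.

- We construct a sampler with error $O(\sqrt{\mathcal E}+d^2e^{-cn/\log^2n})$, up to initialization, without any assumption on the data (Theorem 3.2).
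- We prove that no sampler has a comparable guarantee when $n$ is large and $n/\log^2n\le c\log d$ (Theorem 3.3).
- Together these locate the threshold up to a constant factor, uniformly over stopping times in $(0,1]$ (Corollary 3.5). At a fixed stopping time, the number of states drops from at least order $\sqrt d$ for the birth-death sampler to the optimal $\log d\,(\log\log d)^2$.

Section 2 identifies what the loss learns, Section 3 contains the main results, and Section 4 discusses simulation. All proofs are in Appendix A.

### 1.1 Related work

Generative models based on Markov jump processes go back to Campbell et al. (2022). Guarantees such as those of Chen and Ying (2024) and Conforti et al. (2025) assume that the discrete score, that is, every reverse rate, has been learned accurately. The Gaussian loss does not provide this.

Closest to our question is the work of Shenfeld, Baptista and Peluchetti. For noise that moves in one direction, they show that the data denoiser gives the reverse rates exactly (2026a). For Poisson and binomial noise in both directions, they train two latent denoisers instead, and note that the data denoiser is a nonlinear, nonlocal function of a latent one (2026b). We are not aware of earlier results on when the data denoiser alone is stably sufficient for two-sided lattice noise.

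Several ingredients are classical. Lemma 2.1 is a Tweedie formula (Efron, 2011) that follows from the Lie algebra behind the Krawtchouk polynomials (Koornwinder, 1982), and we claim no novelty for it. Adding dynamics that preserve the current marginal is the idea of corrector steps (Song et al., 2021). Algebras of matrices with off-diagonal decay are studied by Jaffard (1990). The factor $\log\log d$ reflects the logarithmic rate of polynomial approximation under two-sided exponential weights; see Bizeul and Klartag (2025) and Koehler and Wu (2025). We prove the elementary instance that we need. It is an example of superoscillation (Berry, 1994).

### 1.2 Notation

Let $\Omega=\{0,\dots,S\}$ and $y=x-S/2$. Functions on $\Omega$ are extended by zero to $\mathbb Z$, and $\nabla f(x)=f(x+1)-f(x)$. We write $B_\zeta$ for the binomial law with $S$ trials and success probability $(1+\zeta)/2$.

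The process $X_t$ starts from $p_{\rm data}$ on $\Omega^d$ and has law $p_t$. Its coordinates evolve independently, with birth rate $(S-x)/2$ and death rate $x/2$. Equivalently, each coordinate is a sum of $S$ bits that are resampled uniformly at rate one. Put $\bar X_t=X_t-S/2$. Given $X_0$, the mean of $\bar X_t$ is $e^{-t}\bar X_0$ and each coordinate has variance
$$n_t=\tfrac S4(1-e^{-2t}).$$
Sampling runs from time $T$ down to $\tau\in(0,1]$. We set $n=n_\tau$, so that $S\tau/5\le n\le S\tau/2$.

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $n_0$ is a sufficiently large absolute constant.

## 2 What the Gaussian loss learns

Up to normalization of the time integral, the loss $\mathcal L_{\rm OU}$ of Winkler et al. (2024), restricted to $[\tau,T]$, is
$$\mathcal L_{\rm OU}(\varphi)=\int_\tau^T\mathbb E\Big|\varphi(X_t,t)-\frac{\sqrt S}{2n_t}\big(e^{-t}\bar X_0-\bar X_t\big)\Big|^2dt .$$
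Its minimizer is $\varphi^*=\frac{\sqrt S}2g$, where
$$g_t(x)=n_t^{-1}\,\mathbb E\big[e^{-t}\bar X_0-\bar X_t\mid X_t=x\big].$$
The excess loss is $\mathcal E(\varphi)=\int_\tau^T\mathbb E|\varphi-\varphi^*|^2(X_t,t)\,dt$. It is summed over the coordinates, not averaged.

For $d=1$, define
$$Uf(x)=(x+1)f(x+1),\qquad Vf(x)=(S-x+1)f(x-1),\qquad Yf(x)=yf(x),$$
and put $L=\frac12(U+V-S)$, $A=\frac12(U-V)$ and $P_t=e^{tL}$. Then $p_t=P_tp_{\rm data}$. The reversed process has birth rate $Up_t/(2p_t)$ and death rate $Vp_t/(2p_t)$, so its first jump moment is $Ap_t/p_t$.

**Lemma 2.1.** *For all $a\in\mathbb R$,*
$$Y_a:=P_aYP_{-a}=\cosh(a)\,Y+\sinh(a)\,A.\tag{1}$$
*Consequently $Ap_t/p_t=y+\sqrt S\,\varphi^*$ for $t>0$. Equivalently,*
$$(x+1)\nabla p_t(x)+(S-x+1)\nabla p_t(x-1)=S\,g_t(x)\,p_t(x).\tag{2}$$

*Proof.* See Appendix A.1.

**Remark 2.2** (Parity). Equation (2) is a recursion that can be started at $x=0$, so the exact minimizer determines $p_t$. The issue is stability. Near $x=S/2$, the left side adds two neighboring differences with almost equal weights. It therefore nearly cancels oscillations of the form $(-1)^x$.

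The sampler of Winkler et al. (2024) uses the birth rate $\frac{x+1}2(1+\frac2{\sqrt S}\varphi)$ and the death rate $\frac{S-x+1}2(1-\frac2{\sqrt S}\varphi)$. We replace negative rates by zero, start from $B_0^{\otimes d}$, and assume exact simulation.

**Proposition 2.3.** *Let $p_{\rm data}=B_0^{\otimes d}$, $\varphi=\varphi^*$, $S\ge n_0$ and $T-\tau\ge1$. The output of the birth-death sampler has total variation distance at least $1-CS^2/d$ from $p_\tau$.*

*Proof.* See Appendix A.1.

## 3 The threshold

### 3.1 Time-reversal with long jumps

Fix $t$ with $n_t\ge n_0$, and put
$$\mu=\frac1{\log n_t},\qquad\omega_m(k)=\frac{e^{-\mu|k|}}{(1+|k|)^m},\qquad\|M\|_{(m)}=\sup_{x,z\in\mathbb Z}\frac{|M(x,z)|}{\omega_m(x-z)}.$$
For $m=3,4,5$ we have $\omega_m*\omega_m\le C\omega_m$. Hence these norms are submultiplicative up to a constant, and they control the operator norm on $\ell^1$.

We first invert (2) approximately, using a matrix with exponential decay.

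**Lemma 3.1.** *There is a matrix $W$, depending only on $S$ and $t$, such that $\|W\|_{(4)}\le C$ and, for every one-dimensional data distribution,*
$$\|\nabla p_t-W(g_tp_t)\|_{\ell^1}\le Ce^{-cn_t}.$$

*Proof.* See Appendix A.2.

In reverse time the marginals evolve by $-L$, whose off-diagonal entries are nonpositive. We add a random walk to obtain positive rates, and use Lemma 3.1 to cancel its effect on $p_t$.

Let $J$ generate the symmetric walk on $\mathbb Z$ that jumps by $k\ne0$ at rate $48S\omega_4(k)$. Then $J=\Gamma\nabla$, where
$$\Gamma f(x)=\sum_{l\ge1}\Big(\sum_{k\ge l}48S\omega_4(k)\Big)\big(f(x+l-1)-f(x-l)\big).$$
Set $G=J-L$ and $K=-\Gamma W$. Both have zero column sums. The inner sum above is at most $CS\min\{\omega_3(l),\omega_4(l)/\mu\}$. Therefore, for $z\in\Omega$ and $x\neq z$,
$$G(x,z)\ge24S\omega_4(x-z),\qquad\|\Gamma\|_{(3)}+\|K\|_{(3)}\le CS,\qquad\|K\|_{(4)}\le CS/\mu.\tag{3}$$
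Choose an absolute constant $c_0>0$ such that $c_0\mu|K|\le G/2$ off the diagonal. Let $\operatorname{clip}$ denote projection onto $[-c_0\mu,c_0\mu]$.

Our sampler starts from $B_0^{\otimes d}$ at time $T$ and runs backwards. At time $t$ and in state $z\in\Omega^d$, coordinate $i$ jumps to $x\in\mathbb Z\setminus\{z^{(i)}\}$ at rate
$$G(x,z^{(i)})+\operatorname{clip}\!\Big(\tfrac2{\sqrt S}\varphi^{(i)}(z,t)\Big)\,K(x,z^{(i)}).\tag{4}$$
A target outside $\Omega$ is replaced by the nearest endpoint. Let $\widehat p$ be the law of the sampler at time $\tau$.

**Theorem 3.2.** *Let $n\ge n_0$ and $T=2\log(dS)$. For every data distribution on $\Omega^d$ and every measurable $\varphi$,*
$$\operatorname{TV}(\widehat p,p_\tau)\le C\sqrt{\mathcal E(\varphi)}+Cd^2\exp\Big(-\frac{cn}{\log^2n}\Big)+\frac1{dS}.$$

*Proof.* See Appendix A.2.

### 3.2 Distributions that the loss cannot tell apart

The factor $\log^2n$ comes from the clipping in (4) and might look like an artifact of the construction. The next result shows that it is necessary.

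**Theorem 3.3.** *Let $n\ge n_0$, $T>\tau$ and $n/\log^2n\le c\log d$. There are two product distributions on $\Omega^d$ whose marginals at time $\tau$ have total variation distance at least $0.99$, and a single function $\varphi$ that satisfies*
$$\mathcal E(\varphi)\le\exp\Big(-n\,e^{-C(1+\sqrt{n/\log d})}\Big)\le e^{-\sqrt n}$$
*for both. Hence every sampler that sees the data only through $\varphi$ has error at least $0.49$ for one of them.*

*Proof.* See Appendix A.3.

The sampler may know all values of $\varphi$ and use unlimited computation. For $n=\alpha\log d$ with any fixed $\alpha>0$, the excess loss in the theorem is polynomially small in $d$.

**Remark 3.4** (Origin of the threshold). At stationarity the parity mode decays like $e^{-S\tau}$, which would suggest a threshold at $n\asymp\log d$. A much larger oscillation can survive in a valley of $p_\tau$ whose sides grow like $e^{\lambda|y|}$. Against this weight, $(-1)^x$ can be approximated by polynomials of degree $e^{O(1/\lambda)}$. By (1), polynomials of degree well below $n$ can be pulled back through the noise. This permits $\lambda\asymp1/\log n$. Such a valley has probability $e^{-O(\lambda^2n)}$, and is visited by some of the $d$ coordinates when $\lambda^2n\le c\log d$.

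Consider a sequence of parameters $(S,\tau,d)$ with $n,d\to\infty$ and $T=2\log(dS)$. Call the Gaussian loss *sound* along this sequence if there are samplers, seeing the data only through $\varphi$, for which $\mathcal E(\varphi)\to0$ implies that the total variation error tends to zero, whatever the data.

**Corollary 3.5.** *The Gaussian loss is sound if $n\ge C\log d\,(\log\log d)^2$. It is not sound if $n\le c\log d\,(\log\log d)^2$.*

This follows from the two theorems, since $n/\log^2n$ is eventually increasing. For fixed $\tau$ we have $n\asymp S$, so the same threshold applies to the number of states.

## 4 Computational aspects

The matrices in (4) are shared by all coordinates and do not depend on the data. One network evaluation gives all rates out of the current state, and their sum is at most $CdS$. The sampler can therefore be simulated without time discretization by thinning a Poisson process, as in Chen and Ying (2024). The expected number of evaluations is $O(dS\log(dS))$. For fixed $\tau$ and $S$ of the threshold order, this is linear in $d$ up to logarithms.

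## 5 Conclusion

We have determined, up to a constant factor, how fine the Ehrenfest lattice must be for the Gaussian loss to be a sound objective. The result concerns total variation to the early-stopped law and worst-case data on $\Omega^d$. Weaker metrics, or data confined to a small part of the lattice, may have smaller thresholds. We have not optimized the constants or run experiments, so we make no claim about particular image models. Whether the transition occurs at a single sharp constant remains open.

## A Proofs and additional statements

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** Direct computation gives $[U,Y]=U$, $[V,Y]=-V$ and $[U,V]=-2Y$. Hence $[L,Y]=A$ and $[L,A]=Y$, which proves (1). It follows that
$$\mathbb E[\bar X_0\mid X_t=x]\,p_t(x)=(P_tYp_0)(x)=(Y_tp_t)(x).$$
Thus $n_tg_tp_t=\frac12(1-e^{-2t})(A-Y)p_t$, which is the remaining claim. ∎

**Proof of Proposition 2.3.** Here $g_t=-4y/S$, so the coordinates of the sampler are independent copies of a homogeneous chain. On $|y|\le S/4$ its first two jump moments are
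$$b=-(1+4/S)\,y,\qquad D=(S+2)/2-4y^2/S.$$
The outward rate vanishes for $|y|\ge S/4$. Outside an initial event of probability $e^{-cS}$, the chain therefore stays in $|y|\le S/4+1$, where $yb\le-y^2/2$ and $D\le CS$. There the generator applied to $y^{2k}$ is at most $-ky^{2k}+CS(1+y^{2k-2})$ for $k\le4$. By induction, $\mathbb Ey^{2k}\le CS^k$ at all times, and so $\mathbb P(|y|>S/4)\le CS^{-4}$.

Consequently $v=\mathbb Ey^2$ satisfies, as a function of elapsed time,
$$v'=-\Big(2+\frac{12}S\Big)\Big(v-\frac S4+\frac S{S+6}\Big)+O(S^{-2}),\qquad v(0)=\frac S4.$$
After time one we have $v\le S/4-1/2$. The means of $\sum_i(y^{(i)})^2$ under the output law and under $p_\tau=B_0^{\otimes d}$ thus differ by at least $d/2$. Both variances are at most $CdS^2$, and Chebyshev's inequality concludes the proof. ∎

### A.2 The upper bound

**Proof of Lemma 3.1.** Let $\theta(x)$ be the projection of $(x+1)/(S+2)$ onto $[0,1]$, and put $Mf(x)=\theta(x)f(x)+(1-\theta(x))f(x-1)$. By (2),
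$$M\nabla p_t=\tfrac S{S+2}\,g_tp_t\quad\text{on }\mathbb Z,\tag{5}$$
since both sides vanish outside $\Omega$.

For a symbol $\sigma(x,\xi)$ that is $2\pi$-periodic in $\xi$, define
$$\operatorname{Op}(\sigma)(x,x-k)=\frac1{2\pi}\int_{-\pi}^\pi\sigma(x,\xi)e^{\mathrm ik\xi}\,d\xi.$$
Suppose that $\sigma$ is holomorphic near the strip $|\operatorname{Im}\xi|\le\mu$, and that it and its first five derivatives in $\xi$ are bounded there by $C$. Shifting the contour and integrating by parts then gives $\|\operatorname{Op}(\sigma)\|_{(5)}\le C$.

*Step 1: a high-pass filter.* Fix a smooth $2\pi$-periodic function $h_0:\mathbb R\to[0,1]$ with $h_0=0$ on $[-2,2]$ and $h_0(\pi)=1$. Let $\phi$ be the probability density proportional to $e^{-\cosh u}$, and let $h=h_0*\mu^{-1}\phi(\cdot/\mu)$. This function is holomorphic for $|\operatorname{Im}\xi|<\pi\mu/2$. For real $\xi$ and $|v|\le\mu$,
$$h(\xi+\mathrm iv)=\int h_0(\xi-\mu u)\,\phi(u+\mathrm iv/\mu)\,du .$$
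The last factor has integral one and modulus at most $Ce^{-\cosh(u)/2}$. Hence $h$ and its first five derivatives are bounded by $C$ on the strip, and $|h(\xi+\mathrm iv)-h_0(\xi)|\le C\mu$. For real $|\xi|\le1$,
$$0\le h(\xi)\le\int_{|u|\ge1/\mu}\phi\le C\exp(-e^{1/\mu}/4)=Ce^{-n_t/4}.$$

Put $H=\operatorname{Op}(h)$. The law $k=P_t\delta_{x_0}$ is that of a sum of independent Bernoulli variables with total variance $n_t$, so $|\widehat k(\xi)|\le e^{-n_t(1-\cos\xi)}$. Thus $\|Hk\|_{\ell^\infty}\le Ce^{-n_t/4}$. If $a$ is the mean of $k$, then also $\sum_x(x-a)^2|Hk(x)|\le Cn_t$. We split the $\ell^1$ norm at $|x-a|=e^{n_t/12}$ and average over $x_0$ to obtain
$$\|Hp_t\|_{\ell^1}\le Ce^{-cn_t}.\tag{6}$$

*Step 2: inversion.* Let
$$m_\theta(\xi)=\theta+(1-\theta)e^{-\mathrm i\xi},\qquad\Delta_\theta(\xi)=m_\theta(\xi)m_\theta(-\xi)+h(\xi).$$
For real $\xi$ and $\theta\in[0,1]$ we have $|m_\theta|^2+h_0\ge\cos^2(\xi/2)+h_0\ge c$. Since $\mu$ is small, $|\Delta_\theta|\ge c/2$ on the strip. Therefore
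$$W_0=\operatorname{Op}\big(m_{\theta(x)}(-\xi)/\Delta_{\theta(x)}(\xi)\big),\qquad W_1=\operatorname{Op}\big(1/\Delta_{\theta(x)}(\xi)\big)$$
satisfy $\|W_0\|_{(5)}+\|W_1\|_{(5)}\le C$.

If the coefficient of $M$ were frozen at $\theta(x)$, row $x$ of $W_0M+W_1H$ would be row $x$ of the identity. Hence $W_0M+W_1H=I+R$ with
$$R(x,z)=W_0(x,z)\big(\theta(z)-\theta(x)\big)-W_0(x,z+1)\big(\theta(z+1)-\theta(x)\big).$$
As $\theta$ is $1/S$-Lipschitz, $\|R\|_{(4)}\le C/S$. Since $S\ge4n_0$, the Neumann series gives $\|(I+R)^{-1}\|_{(4)}\le C$. Set $W=\frac S{S+2}(I+R)^{-1}W_0$. By (5),
$$\nabla p_t-W(g_tp_t)=(I+R)^{-1}W_1\nabla Hp_t,$$
and (6) concludes the proof. ∎

**Proof of Theorem 3.2.** *Step 1: the residual.* Let $\mathcal G_t$ be the forward operator of the sampler with $\varphi=\varphi^*$, and define
$$\varepsilon_t=-\partial_tp_t-\mathcal G_tp_t .$$
For $d=1$, before targets are moved into $\Omega$, the operator maps $p_t$ to
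$$Gp_t+K(\operatorname{clip}(g_t)p_t)=-Lp_t+\Gamma\big(\nabla p_t-W(g_tp_t)\big)-K\big((g_t-\operatorname{clip}(g_t))p_t\big).$$
Moving targets into $\Omega$ fixes $-Lp_t$ and is a contraction in $\ell^1$.

Given $X_0$, the variable $\bar X_t-e^{-t}\bar X_0$ is a sum of independent centered variables bounded by one, with total variance $n_t$. By the inequalities of Jensen and Bernstein,
$$\mathbb E|g_t-\operatorname{clip}(g_t)|(X_t)\le\int_{c_0\mu}^\infty2\exp\Big(-\frac{n_tv^2}{2+2v/3}\Big)dv\le Ce^{-c\mu^2n_t}.$$
Together with (3) and Lemma 3.1, this gives $\|\varepsilon_t\|_{\ell^1}\le CSe^{-c\mu^2n_t}$.

For general $d$, condition on all coordinates of $X_t$ except the $i$-th. The remaining coordinate is a one-dimensional Ehrenfest process at time $t$, started from the conditional law of $X_0^{(i)}$, and its function $g_t$ is $g_t^{(i)}$. Averaging over the conditioning and summing over $i$ yields
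$$\|\varepsilon_t\|_{\ell^1}\le CdS\exp(-cn_t/\log^2n_t).$$
For $t\le1$ we have $S\,dt\le15\,dn_t$. For $t\ge1$ we have $S\le5n_t$, and hence $ST\le50dn_t^2$. Therefore
$$\delta:=\int_\tau^T\|\varepsilon_t\|_{\ell^1}\,dt\le Cd^2\exp(-cn/\log^2n).$$

*Step 2: comparison.* The residual $\varepsilon_t$ has total mass zero. Whenever it is nonzero, add marked *repair jumps* from $z$ to $x$ at rate
$$\frac{\varepsilon_t^-(z)\,\varepsilon_t^+(x)}{p_t(z)\,\|\varepsilon_t^+\|_{\ell^1}}.$$
These rates are bounded, since $p_t>0$ on the compact set $[\tau,T]\times\Omega^d$. Their forward operator maps $p_t$ to $\varepsilon_t$.

Let $\mathbb P$ and $\mathbb Q$ be the path laws of the samplers driven by $\varphi^*$ and $\varphi$, both started from $p_T$ and both equipped with these same repair jumps. Under $\mathbb P$ the marginals are exactly $p_t$, and the probability of a repair is at most $\delta$.

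The rates (4) are at least $G/2$, and (3) gives
$$\sum_{x\ne z}\frac{K(x,z)^2}{G(x,z)}\le CS\sum_k\omega_2(k)\le CS.$$
We apply Girsanov's formula for jump processes, together with $a\log(a/b)-a+b\le(a-b)^2/b$. Since clipping is a contraction,
$$\operatorname{KL}(\mathbb P\,|\,\mathbb Q)\le CS\int_\tau^T\mathbb E\Big|\tfrac2{\sqrt S}(\varphi-\varphi^*)(X_t,t)\Big|^2dt\le C\mathcal E(\varphi).$$

Let $\widetilde p$ be the output law of the sampler driven by $\varphi$, started from $p_T$, without repairs. Discarding the paths that contain a repair amounts to killing this sampler. Hence $\mathbb Q(\text{output in }F,\text{ no repair})\le\widetilde p(F)$ for every $F\subset\Omega^d$. By Pinsker's inequality,
$$p_\tau(F)-\delta\le\mathbb P(\text{output in }F,\text{ no repair})\le\widetilde p(F)+C\sqrt{\mathcal E(\varphi)}.$$
Finally, $\operatorname{TV}(\widetilde p,\widehat p)\le\operatorname{TV}(p_T,B_0^{\otimes d})\le dSe^{-T}$, because each of the $dS$ bits is resampled at rate one. ∎

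### A.3 The lower bound

**Lemma A.1.** *For integers $N,\ell\ge1$ there is a real polynomial $Q(u)=\sum_kQ_ku^k$ of degree less than $2^\ell N$ such that $|Q_k|\le\pi^k/k!$ and*
$$|Q(u)-\cos\pi u|\le2^{-N}e^{8\pi|u|/\ell}\qquad(u\in\mathbb R).$$

*Proof.* Put $w=\pi u/\ell$ and $N_i=2^iN$ for $0\le i<\ell$. Let $T_i$ be the Taylor polynomial of $e^{\mathrm iw}$ of degree $N_i-1$, and set $Q=\operatorname{Re}\prod_iT_i$. The product is dominated coefficientwise by $e^{\pi u}$. Since $|T_i-e^{\mathrm iw}|\le|w|^{N_i}/N_i!$,
$$\Big|\prod_iT_i-e^{\mathrm i\pi u}\Big|\le\sum_{I\ne\emptyset}\frac{|w|^{N_I}}{\prod_{i\in I}N_i!},\qquad N_I=\sum_{i\in I}N_i.$$
The integers $N_I$ are distinct and at least $N$. Moreover $N_{I\cap[0,i]}\le2N_i$, so
$$\frac{N_I!}{\prod_{i\in I}N_i!}=\prod_{i\in I}\binom{N_{I\cap[0,i]}}{N_i}\le4^{N_I}.$$
The error is therefore at most $\sum_{m\ge N}(4|w|)^m/m!\le2^{-N}e^{8|w|}$. ∎

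**Proposition A.2.** *There are positive absolute constants $\lambda_0,C_1,C_2$ with the following property. Let $d=1$, $n\ge n_0$, $C_1/\log n\le\lambda\le\lambda_0$ and $0<\gamma\le e^{-C_2\lambda^2n}$. Then there are laws $\nu^0,\nu^1$ on $\Omega$ with $\frac12\le\nu^1/\nu^0\le\frac32$, whose minimizers $\varphi^0,\varphi^1$ satisfy*
$$\chi^2(P_\tau\nu^1\,|\,P_\tau\nu^0)=\gamma,\qquad\int_\tau^\infty\mathbb E_{P_t\nu^1}|\varphi^1-\varphi^0|^2dt\le\gamma\exp(-ne^{-C/\lambda}).$$

*Proof.* Set
$$\ell=\lceil32\pi/\lambda\rceil,\qquad N=\lfloor2^{-\ell}\lambda^3n\rfloor,\qquad\Lambda=N^2/n,\qquad t_1=\tau+N/S\le\tfrac32\tau.$$
We take $\lambda_0$ small and $C_1$ large. Then $N\ge n^{3/4}$ and $\max\{\sqrt n,ne^{-C/\lambda}\}\le\Lambda\le N$. In particular, powers of $n$ can be absorbed into $e^{-c\Lambda}$.

Let $j=\lfloor S/2\rfloor$, $y_0=j-S/2$, $u=x-j$ and $\bar B=B_0/B_0(j)\le1$. Put $k_s=P_s\delta_j$. For $0\le s\le\tau$ and $0\le a\le1$,
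$$k_s\le\bar B,\qquad\sum_xk_s\,e^{a|u|}\le Ce^{Ca^2n}.\tag{7}$$
The first bound follows from reversibility. The second is the usual estimate for sums of Bernoulli variables.

*Step 1: a measure with a valley.* With $\varrho=e^{-2\tau}$, define
$$\beta_\zeta=\frac{B_\zeta}{B_{\varrho\zeta}(j)},\qquad\Psi=\int_{-\lambda}^\lambda\frac{\beta_\zeta\,d\zeta}{1-\varrho^2\zeta^2},\qquad\Xi=2^{-N}\sum_\pm\frac{B_{\pm\lambda}}{B_{\pm\lambda e^{-\tau}}(j)}.$$
Here $\Psi$ is the floor of the valley and $\Xi$ forms its sides. We have
$$P_tB_\zeta=B_{\zeta e^{-t}},\qquad\frac{B_\zeta}{B_\zeta(j)}=\bar Be^{2u\operatorname{artanh}\zeta},\qquad\frac{B_\zeta(j)}{B_0(j)}=(1-\zeta^2)^j(1-\zeta)^{S-2j}.$$
For $|\zeta|\le\lambda$ and $0\le s\le s'\le2$, the last formula gives
$$ce^{-C\zeta^2S(s'-s)}\le B_{\zeta e^{-s}}(j)/B_{\zeta e^{-s'}}(j)\le Ce^{-c\zeta^2S(s'-s)}.$$
It follows that, for $0\le t\le t_1$,
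$$P_t\beta_\zeta\le C\bar Be^{-cn\zeta^2+3|\zeta u|},\qquad P_t\Xi\le C2^{-N}\bar Be^{C\lambda^2N+3\lambda|u|},\tag{8}$$
$$P_t\Psi\ge cn^{-1/2}\bar B,\qquad P_\tau\Xi\ge2^{-N}\bar Be^{\lambda|u|/2}.\tag{9}$$
For the first bound in (9), integrate only over $|\zeta|\le n^{-1/2}$ with $\zeta u\ge0$.

To limit the total mass, we cut off the sides. For an absolute constant $\kappa$ chosen below, let
$$\nu=\frac{\Psi+\Xi}{1+e^{-\kappa\lambda^2n}\cosh(4\lambda u)},\qquad Z=\sum_x\nu(x).$$
For the rest of this proof, $p_t=P_t\nu$ denotes the unnormalized marginal.

Suppose that $X_0\sim B_\zeta$ with $|\zeta|\le\lambda$. Given $X_t=x$, the difference $X_0-x$ has law $\operatorname{Bin}(S-x,\alpha_+)-\operatorname{Bin}(x,\alpha_-)$, with independent terms and
$$\alpha_\pm=\frac{(1\pm\zeta)(1-e^{-t})}{2(1\mp\zeta e^{-t})}.$$
For $a=\pm4\lambda$ and $t\le t_1$, its logarithmic moment generating function is at most
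$$(S-x)\alpha_+(e^a-1)+x\alpha_-(e^{-a}-1)\le C\lambda^2n+C\lambda|y|.$$
This bound is uniform in $\zeta$, and $\Psi+\Xi$ is a positive mixture of such laws. Jensen's inequality for $v\mapsto1/(1+v)$ therefore gives
$$\frac{P_t(\Psi+\Xi)}{1+\psi}\le p_t\le P_t(\Psi+\Xi)\quad(0\le t\le t_1),\qquad\psi=C'e^{(C'-\kappa)\lambda^2n+C'\lambda|u|},\tag{10}$$
where $C'$ does not depend on $\kappa$. By (7), we can fix $\kappa$ so large that $\sum_xk_s\psi^2\le1$ for $s\le\tau$, and $\psi\le e^{-N}$ on $|u|\le\lambda^3n$.

From (7), (9) and (10) we obtain, for $s\le\tau$ and $t\le t_1$,
$$\frac{k_s}{p_t}\le C\sqrt n\,(1+\psi),\qquad\frac{k_\tau}{p_\tau}\le2^Ne^{-\lambda|u|/2}(1+\psi).\tag{11}$$
We also have
$$\nu\ge e^{-\lambda^2n}\ \text{ on }|u|\le\lambda^3n,\qquad Z\le e^{C\lambda^2n},\qquad(U+V)p_t\le2Sp_t\ \text{ for all }t\ge0.\tag{12}$$
The first claim uses (9), (10) and $\bar B\ge e^{-|u|}$ on this range. The second uses $\Psi+\Xi\le Ce^{3\lambda|u|}$, which follows from (8). For the third, $(U+V)B_\zeta\le\frac{1+\lambda}{1-\lambda}SB_\zeta$, and the cutoff changes by a factor of at most $e^{4\lambda}$ between neighbors. This proves the claim at $t=0$. It persists because $P_t$ is positive and commutes with $U+V$.

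*Step 2: an energy estimate.* Define
$$\|f\|_t^2=\sum_x\frac{f^2}{p_t},\qquad\mathcal A_tf=Af-\frac{Ap_t}{p_t}f,\qquad\mathcal N_s(f)^2=\frac1S\int_s^\infty\|\mathcal A_tP_{t-s}f\|_t^2\,dt.$$
The seminorm $\mathcal N_s$ measures how visible a perturbation is to the loss. It vanishes on $p_s$. We claim that
$$\mathcal N_s(f)\le\|f\|_s.\tag{13}$$
Write $P_{t-s}f=vp_t$ and $v_\pm(x)=v(x\pm1)-v(x)$. Then $\mathcal A_t(vp_t)=\frac12(v_+Up_t-v_-Vp_t)$, where terms that leave $\Omega$ have coefficient zero. By Cauchy-Schwarz and (12),
$$\frac1S\|\mathcal A_t(vp_t)\|_t^2\le\frac12\sum_x\big(v_+^2\,Up_t+v_-^2\,Vp_t\big)=-\frac d{dt}\|P_{t-s}f\|_t^2.$$
Integrating proves (13).

*Step 3: an almost invisible oscillation.* For $\tau\le t\le t_1$, put $s=2\tau-t\in[\tau/2,\tau]$ and
$$f_t=e^{-S(t-\tau)}(-1)^uk_s,\qquad D_t=\frac{Y_{-s}-y_0}{\sinh s}.$$
Conjugation by $(-1)^u$ sends $L$ to $-L-S$ and $Y_s$ to $Y_{-s}$. The first fact gives $f_t=P_{t-\tau}f_\tau$. The second, together with $(Y_s-y_0)k_s=P_s(Y-y_0)\delta_j=0$, gives $D_tf_t=0$.

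By (1), $D_t$ equals $-A$ plus multiplication by a function bounded by $CS(1+|u|)/n$. Using (12), we get
$$\mathcal A_tf_t=\frac{D_tp_t}{p_t}f_t,\qquad|D_tp_t|\le CS(1+|u|)\,p_t.\tag{14}$$

The floor $\Psi$ was chosen to solve nearly the same equation as $f_t$. Indeed, the identities
$$AB_\zeta=\frac{S\zeta-(1+\zeta^2)y}{1-\zeta^2}B_\zeta,\qquad\partial_\zeta B_\zeta=\frac{2y-S\zeta}{1-\zeta^2}B_\zeta,\qquad2\varrho Y_{-2\tau}=(1+\varrho^2)Y-(1-\varrho^2)A$$
give $2\varrho(Y_{-2\tau}-y_0)\beta_\zeta=(1-\varrho^2\zeta^2)\partial_\zeta\beta_\zeta$. We integrate in $\zeta$ and use $Y_{-s}P_t=P_tY_{-2\tau}$ to obtain
$$D_tP_t\Psi=\frac{P_t(\beta_\lambda-\beta_{-\lambda})}{2\varrho\sinh s}.$$

On $|u|\le N+1$, bounds (8) and (9) show that $P_t\Xi$ and $P_t\beta_{\pm\lambda}$ are at most $e^{-N/2}P_t\Psi$. By (10), $|p_t-P_t\Psi|\le Ce^{-N/2}p_t$ there. Since $D_t$ is tridiagonal, (12) yields
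$$|D_tp_t|\le CSe^{-N/2}p_t\qquad\text{on }|u|\le N.$$
Combining this with (11) and (14),
$$\|\mathcal A_tf_t\|_t^2\le CS^2\sqrt n\sum_xk_s(1+\psi)\big(e^{-N}+(1+|u|)^2\mathbf 1_{|u|>N}\big)\le S^2e^{-c\Lambda}.$$
The last step uses Cauchy-Schwarz, $\sum k_s\psi^2\le1$, and (7) with $a=cN/n$. Also $\|f_{t_1}\|_{t_1}^2\le C\sqrt n\,e^{-2N}$ by (11). We integrate over $[\tau,t_1]$ and apply (13) at time $t_1$, which gives
$$\mathcal N_\tau(f_\tau)\le e^{-c\Lambda}.\tag{15}$$

*Step 4: producing the oscillation from data.* Let $Q$ be the polynomial of Lemma A.1, and put $q=Q(u)k_\tau$. By (11) and $8\pi/\ell\le\lambda/4$,
$$\|q-f_\tau\|_\tau^2\le4^{-N}\sum_xe^{\lambda|u|/2}\frac{k_\tau^2}{p_\tau}\le2^{1-N}.\tag{16}$$
By (1), $q=P_\tau\eta$ for $\eta=Q(Y_{-\tau}-y_0)\delta_j$. The matrix $Y_{-\tau}-y_0$ is tridiagonal, and its columns with $|u|\le n$ have $\ell^1$ norm at most $Cn$. Since $\deg Q\le\lambda^3n$, the function $\eta$ is supported on $|u|\le\lambda^3n$, and
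$$\|\eta\|_{\ell^1}\le\sum_{k\le\lambda^3n}\frac{(Cn)^k}{k!}\le(C\lambda^{-3})^{\lambda^3n}\le e^{\lambda^2n}.$$
Hence $|\eta|\le e^{2\lambda^2n}\nu$ by (12).

Put $b=Z^{-1}\sum_x\eta(x)$, $\eta'=\eta-b\nu$ and $q'=P_\tau\eta'=q-bp_\tau$. Then $\eta'$ has mass zero and $|\eta'|\le2e^{2\lambda^2n}\nu$. We claim that
$$\mathcal N_\tau(q')\le e^{-c\Lambda},\qquad\|q'\|_\tau\ge c.\tag{17}$$
The first bound follows from (13), (15) and (16).

For the second, note that $|f_\tau-bp_\tau|\ge k_\tau$ on one of the two parity classes of $\{|u|\le4\sqrt n\}$. Call this class $I$. Chebyshev's inequality and $|\widehat{k_\tau}(\pi)|\le e^{-2n}$ give $k_\tau(I)\ge1/4$. By (8), $p_\tau\le Cn^{-1/2}$ on $I$, so $p_\tau(I)\le C$. Cauchy-Schwarz now gives $\|f_\tau-bp_\tau\|_\tau\ge c$, and (16) proves the claim.

*Step 5: normalization.* For $0<a\le\frac14e^{-2\lambda^2n}$, the measures $\nu^0=\nu/Z$ and $\nu^1=(\nu+a\eta')/Z$ are probability laws with ratio in $[\frac12,\frac32]$. Their $\chi^2$-divergence at time $\tau$ is $a^2\|q'\|_\tau^2/Z$. By (12) and (17), we can choose $a$ so that it equals $\gamma$, provided that $C_2$ is large. Lemma 2.1 gives
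$$\varphi^1-\varphi^0=\frac a{\sqrt S}\,\frac{\mathcal A_tP_t\eta'}{p_t+aP_t\eta'}.$$
Since $p_t+aP_t\eta'\ge p_t/2$, the integral in the proposition is at most $2a^2\mathcal N_\tau(q')^2/Z\le\gamma e^{-c\Lambda}$. ∎

**Proof of Theorem 3.3.** Take
$$\lambda=\min\Big\{\lambda_0,\sqrt{\tfrac{\log d}{2C_2n}}\Big\},\qquad\gamma=\frac{50}d.$$
If the constant in the hypothesis is small and $n_0$ is large, then $\lambda\ge C_1/\log n$ and $\gamma\le d^{-1/2}\le e^{-C_2\lambda^2n}$. So Proposition A.2 applies.

Use the data distributions $(\nu^0)^{\otimes d}$ and $(\nu^1)^{\otimes d}$, and let $\varphi$ apply $\varphi^0$ in each coordinate. Its excess loss is zero for the first distribution and at most $50\exp(-ne^{-C/\lambda})$ for the second. The stated bounds follow from $1/\lambda\le C(1+\sqrt{n/\log d})$ and $\sqrt{n/\log d}\le\sqrt c\,\log n$.

The one-dimensional likelihood ratio $v$ at time $\tau$ lies in $[\frac12,\frac32]$, where $(\sqrt v-1)^2\ge(v-1)^2/5$. The Hellinger affinity in one coordinate is therefore at most $1-\gamma/10$. For the products it is at most $e^{-5}$, so their total variation distance is at least $1-e^{-5}>0.99$. A sampler that sees only $\varphi$ has the same output law for both distributions, and the triangle inequality gives the last claim. ∎
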